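# The Minimal Size of a Kronecker-Seuret Decomposition for Systems with One Long Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper finds the asymptotically smallest Kronecker-Seuret Decomposition (KSD) with which the Krasovskiĭ functional condition of Feng, Zheng, Wang and Xiao certifies a prescribed $\mathscr L^2$ gain. The systems have one long transport delay $h$, finitely many other pointwise and distributed delays of fixed extent, and no pointwise output term behind the long delay. The feedback gain ranges over a compact set on which stability and performance are strongly independent of $h$. Minimized over all bases, the dimension of the KSD is $(\mathcal B/2\pi+o(1))h$, where $\mathcal B$ is the infimal measure of the frequency set on which a small-gain test with constant scaling fails. Slightly oversampled trigonometric bases approach this rate. Legendre bases need $(\Omega/2+o(1))h$ functions, and more than $\Omega h/2$ for every $h$, where $\Omega$ is the infimal highest frequency of that set. When $\mathcal B>0$, polynomials therefore lose an asymptotic factor of at least $\pi/2$. A fourth-order example shows that this factor is unbounded.**

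## I. Introduction

Transport delays that are long compared with the time constants of a plant occur in pipelines, communication loops and coupled oscillators. The Krasovskiĭ functional (KF) approach treats such systems by projecting the delayed state onto finitely many basis functions and solving a semidefinite program (SDP). The number of basis functions determines the size of the SDP.

Legendre polynomials are the usual choice, both for stability [3] and for dissipativity [5]. Bases closed under differentiation were admitted in [4]. The KSD of Feng, Zheng, Wang and Xiao [1] allows any linearly independent functions in $\mathscr W^{1,2}$, and their example mixes polynomials with sinusoids. Its conservatism is discussed qualitatively in [2, Appendix D]. For polynomial kernels, converse theorems were proved in [6] and [7], and the latter estimates an order that suffices for a stable system with one delay. Frequency-domain counterparts of KF conditions appear in [8], [9]. In particular, the classical KF without basis functions amounts to a small-gain test with constant scaling. Its exact range was recently characterized in [10], and it is strictly smaller than the class of strongly delay-independent stable systems [11].

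These results do not say how much the freedom of basis in [1] can save. We know of no earlier lower bound that holds for every basis, and of no determination of the best one. Approximation theory does not give such a bound directly, because a feasible KF need not approximate any prescribed functional.

In this paper, we ask for the smallest KSD that makes [1, Theorem 1] feasible. We answer the question asymptotically when one interval without distributed delays has length $h\to\infty$, under the delay-independence and output conditions of Assumption 1. The answer has the form of Landau's density [13]: each frequency band of measure $b$ on which the constant scaling fails costs $bh/2\pi$ functions, and no basis pays less. Polynomials must pay for all frequencies up to the highest failing one, at the rate of $\pi$ functions per wavelength known from spectral methods [14]. Our constructions use standard approximation ideas [14], [15]. The main work lies in the matching lower bounds, which rest on an inequality for arbitrary orthogonal projections and on a telescoping identity for Legendre coefficients.

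The remainder of the paper has four sections. Section II describes the system and the synthesis condition. Section III states the two theorems and the bases that attain them. Section IV works out an example, and Section V concludes. The longer proofs are in the appendices.

### *Notation*

The imaginary unit is $\mathsf j$. We write $|x|_Q^2=x^*Qx$, and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $\mathscr L^2$ norm of a function, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Block-diagonal sums and Kronecker products are written $\oplus$ and $\otimes$. Subsequences are not relabeled.

## II. Problem Formulation

### *A. Closed-Loop System with a Long Delay*

Let $0=r_0<\dots<r_\nu=r$, $\mathcal I_i=[-r_i,-r_{i-1}]$ and $\acute r_i=r_i-r_{i-1}$. Under the feedback $u=Kx$, the plant of [1] becomes

$$
\begin{aligned}
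\dot x(t)&=\sum_{i=0}^\nu A_ix(t-r_i)+\sum_{i=1}^\nu\int_{\mathcal I_i}\widetilde A_i(\tau)x(t+\tau)\,d\tau+D_1w(t),\\
z(t)&=\sum_{i=0}^\nu C_ix(t-r_i)+\sum_{i=1}^\nu\int_{\mathcal I_i}\widetilde C_i(\tau)x(t+\tau)\,d\tau+D_2w(t),
\end{aligned}\tag{1}
$$

with $x\in\mathbb R^n$, $w\in\mathbb R^q$ and $z\in\mathbb R^m$. The matrices $A_i,C_i$ and the $\mathscr L^2$ kernels $\widetilde A_i,\widetilde C_i$ are affine in $K$. We suppress this dependence. Fix a gain level $\gamma>0$ and a nonempty compact set $\mathcal K$ of feedback gains. A singleton $\mathcal K$ gives the analysis problem.

One interval $\mathcal I_\ell$ has variable length $\acute r_\ell=h$, and the plant kernels vanish on it. The other intervals keep their lengths as $h$ varies, and their kernels are translated with them. For $\nu=1$, the state equation is $\dot x=A_0x+A_1x(t-h)+D_1w$.

The transforms of the terms before and behind the long delay are

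$$
\begin{aligned}
A_{\rm n}(s)&=\sum_{0\le i<\ell}A_ie^{-sr_i}+\sum_{1\le i<\ell}\int_{\mathcal I_i}\widetilde A_i(\tau)e^{s\tau}d\tau,\\
A_{\rm f}(s)&=\sum_{i\ge\ell}A_ie^{-s(r_i-h)}+\sum_{i>\ell}\int_{\mathcal I_i}\widetilde A_i(\tau)e^{s(\tau+h)}d\tau .
\end{aligned}
$$

Define $C_{\rm n},C_{\rm f}$ in the same way. None of these four functions depends on $h$. Let $H(s)=[H_{ab}(s)]_{a,b=1}^2$ be the transfer matrix from $(v,w)$ to $(x,z)$ given by

$$
sx=A_{\rm n}x+A_{\rm f}v+D_1w,\qquad z=C_{\rm n}x+C_{\rm f}v+D_2w. \tag{2}
$$

Setting $v=e^{-sh}x$ recovers (1).

*Assumption 1:* The following hold for every $K\in\mathcal K$.

- **(a)** $\det(sI-A_{\rm n}(s))\neq0$ for $\operatorname{Re}s\ge0$, and $H_{11}(\mathsf j\omega)$ has spectral radius less than one for all $\omega\in\mathbb R$.
- **(b)** $\|D_2\|<\gamma$, and $\|H_{22}+\zeta H_{21}(I-\zeta H_{11})^{-1}H_{12}\|<\gamma$ on the imaginary axis for all $|\zeta|=1$.
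- **(c)** $C_i=0$ for $i\ge\ell$.

*Remark 1:* Parts (a) and (b) are the strong form of delay-independent stability and performance, as in [11]. The spectral radius of $H_{11}$ is subharmonic [17] and tends to zero at infinity in the right half-plane, so it is less than one there. The characteristic function $\det(sI-A_{\rm n})\det(I-e^{-sh}H_{11})$ thus has no zero with $\operatorname{Re}s\ge0$, and (1) is exponentially stable for every $h$. Part (c) and the Riemann–Lebesgue lemma give $H(\mathsf j\omega)\to0\oplus D_2$ as $|\omega|\to\infty$.

### *B. The KSD and the Synthesis Condition*

A KSD [1, Proposition 1] specifies two spaces of real functions $\mathcal F_i\subset\mathcal G_i$ on each $\mathcal I_i$:

- $\mathcal F_i\subset\mathscr W^{1,2}$ has dimension $d_i\ge1$ and supplies the kernels of the KF.
- $\mathcal G_i\subset\mathscr L^2$ has dimension $\kappa_i$. It contains the space $\mathcal F_i'$ of derivatives and the entries of the plant kernels.

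Put $d=\sum d_i$ and $\kappa=\sum\kappa_i$, and let the column $f_i$ list an orthonormal basis of $\mathcal F_i$. For $\vartheta=(v_0,\dots,v_\nu,y,w)$ with $v_i\in\mathbb C^n$, $y\in\mathscr L^2([-r,0];\mathbb C^n)$ and $w\in\mathbb C^q$, define

$$
\eta=\begin{bmatrix}v_0\\ \big[\int_{\mathcal I_i}f_i\otimes y\big]_{i=1}^\nu\end{bmatrix},\qquad
\dot\eta=\begin{bmatrix}\sum A_iv_i+\sum\int_{\mathcal I_i}\widetilde A_iy+D_1w\\ \big[f_i(-r_{i-1})\otimes v_{i-1}-f_i(-r_i)\otimes v_i-\int_{\mathcal I_i}f_i'\otimes y\big]_{i=1}^\nu\end{bmatrix}.\tag{3}
$$

With $z=\sum C_iv_i+\sum\int_{\mathcal I_i}\widetilde C_iy+D_2w$, let

$$
\Xi=\sum_{i=1}^\nu\Big(|v_{i-1}|^2_{Q_i+\acute r_iR_i}-|v_i|^2_{Q_i}-\int_{\mathcal I_i}|y|^2_{R_i}\Big)+\gamma^{-1}|z|^2-\gamma|w|^2. \tag{4}
$$

For the $\mathscr L^2$-gain supply rate, [1, Theorem 1] asks for $K$, a real symmetric $P$, and real $Q_i,R_i\succ0$ such that

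$$
\eta^*P\eta+\sum_i\int_{\mathcal I_i}|y|^2_{Q_i}>0\quad\text{for }(v_0,y)\ne0\text{ with }y|_{\mathcal I_i}\in\mathcal F_i\otimes\mathbb C^n, \tag{5}
$$

$$
2\operatorname{Re}\eta^*P\dot\eta+\Xi<0\quad\text{for }\vartheta\ne0\text{ with }y|_{\mathcal I_i}\in\mathcal G_i\otimes\mathbb C^n. \tag{6}
$$

Indeed, (5) is [1, (29)]. The vectors in [1, (21)] are orthonormal coordinates of $y$ in the spaces $\mathcal G_i$, and in those coordinates (6) is the Schur complement of [1, (31)]. The part of $y$ orthogonal to $\mathcal G_i$ enters only through $-\int|y|^2_{R_i}$. Hence (6) extends to all $y\in\mathscr L^2$.

We call a KSD *feasible* if (5)–(6) can be solved with some $K\in\mathcal K$. The matrix inequality [1, (31)] has order $n(1+\nu+\kappa)+q+m$, and $P$ has order $n(1+d)$. Let $\kappa^\star(h)$ and $d^\star(h)$ be the least values of $\kappa$ and $d$ over all feasible KSDs. Define $\kappa_{\rm pol}(h)$ and $d_{\rm pol}(h)$ likewise, with $\mathcal F_\ell$ required to be the polynomials of degree less than $d_\ell$.

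From now on, $\mathcal I_\ell$ is identified with $[0,h]$ through $\sigma=\tau+r_\ell$. The next proposition is the source of both lower bounds.

*Proposition 1:* Suppose that (6) holds. Let $\omega\in\mathbb R$, $(v,w)\neq0$ and $(x,z)=H(\mathsf j\omega)(v,w)$. If $y_\ell\in\mathscr L^2([0,h];\mathbb C^n)$ satisfies

$$
\int_0^h(f'+\mathsf j\omega f)\,y_\ell=f(h)x-f(0)v\qquad\text{for all }f\in\mathcal F_\ell, \tag{7}
$$

then

$$
|x|^2_{Q_\ell+hR_\ell}-|v|^2_{Q_\ell}+\gamma^{-1}|z|^2-\gamma|w|^2<\int_0^h|y_\ell|^2_{R_\ell}. \tag{8}
$$

*Proof:* Take $y=e^{-\mathsf j\omega r_{\ell-1}}y_\ell$ on $\mathcal I_\ell$, and

$$
\begin{aligned}
v_i&=e^{-\mathsf j\omega r_i}x\ \ (i<\ell),& y(\tau)&=e^{\mathsf j\omega\tau}x\ \ (\tau>-r_{\ell-1}),\\
v_i&=e^{-\mathsf j\omega(r_i-h)}v\ \ (i\ge\ell),& y(\tau)&=e^{\mathsf j\omega(\tau+h)}v\ \ (\tau<-r_\ell).
\end{aligned}\tag{9}
$$

Then $\dot\eta=\mathsf j\omega\eta$. This follows from (2) for the first block, from (7) for block $\ell$, and from integration by parts for the others. Thus $\operatorname{Re}\eta^*P\dot\eta=0$. The summands of (4) with $i\ne\ell$ vanish, so (6) reduces to (8). ■

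## III. Minimal Size of the Synthesis Condition

For $K\in\mathcal K$ and real $Q\succ0$, define the scaled transfer matrix and its failure set by

$$
H_{K,Q}(\omega)=\big(Q^{1/2}\oplus\gamma^{-1/2}I\big)H(\mathsf j\omega)\big(Q^{-1/2}\oplus\gamma^{-1/2}I\big),
$$

$$
E(K,Q)=\{\omega\in\mathbb R:\|H_{K,Q}(\omega)\|\ge1\}.
$$

This set is symmetric about zero, and it is compact by Remark 1. With $\max\emptyset=0$, put

$$
\mathcal B=\inf_{K,Q}|E(K,Q)|,\qquad \Omega=\inf_{K,Q}\max E(K,Q). \tag{10}
$$

Neither number depends on $h$, and $\mathcal B\le2\Omega$. The first theorem, proved in Appendix B, covers arbitrary bases.

*Theorem 1:* Under Assumption 1,

$$
\lim_{h\to\infty}\frac{\kappa^\star(h)}h=\frac{\mathcal B}{2\pi},
\qquad
\frac{\mathcal B}{4\pi}\le\liminf_{h\to\infty}\frac{d^\star(h)}h\le\limsup_{h\to\infty}\frac{d^\star(h)}h\le\frac{\mathcal B}{2\pi}.
$$

Moreover, $\mathcal B>0$ if and only if $\inf_{K,Q}\sup_\omega\|H_{K,Q}(\omega)\|>1$.

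The second theorem, proved in Appendix C, gives the exact rate for Legendre bases. Its lower bound holds at every finite delay.

*Theorem 2:* Let Assumption 1 hold and let $h>0$. If (6) holds with $K\in\mathcal K$ and with $\mathcal F_\ell$ the polynomials of degree less than $d_\ell$, then $S=Q_\ell+\frac h2R_\ell$ satisfies

$$
\|H_{K,S}(\omega)\|<1\qquad\text{for all }|\omega|\ge 2d_\ell/h. \tag{11}
$$

In particular, $d_\ell>\Omega h/2$. Furthermore,

$$
\lim_{h\to\infty}\frac{d_{\rm pol}(h)}h=\lim_{h\to\infty}\frac{\kappa_{\rm pol}(h)}h=\frac\Omega2\ \ge\ \frac\pi2\cdot\frac{\mathcal B}{2\pi}.
$$

*Remark 2:* By (11), above the frequency $2d_\ell/h$ a Legendre KF must pass the same test as the classical delay-independent KF. The stability condition [7, (9)], with $C=I$ there, is the case $\nu=1$, $D_1=0$, $z=0$ of (5)–(6). Theorem 2 thus gives the exact growth rate of its minimal order for strongly delay-independent stable systems.

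*Remark 3:* The lower bounds let the bases and all decision variables depend arbitrarily on $h$, and they do not use (5). They concern the KF of [1]. We make no claim about functionals with integrals of $\dot x$, or about those with longer memory such as in [12].

### *A. Construction of the Bases*

We say that finite-dimensional spaces $\mathcal F^h\subset\mathscr W^{1,2}[0,h]$ *resolve* an open set $U\subset\mathbb R$ if the following holds. Whenever $h\to\infty$ along a sequence and $\omega_h\to\omega\in U$, there are $f_h$ in the complex span of $\mathcal F^h$ with

$$
f_h(0)\to1,\qquad \sqrt h\,\|f_h'+\mathsf j\omega_hf_h\|\to0. \tag{12}
$$

The next two propositions are proved in Appendix A.

*Proposition 2:* Let Assumption 1 hold, and let $\mathcal F^h$ resolve a nonempty bounded open set $U\supset E(K,Q)$ for some $K\in\mathcal K$ and $Q\succ0$. Take $\mathcal F_\ell=\mathcal F^h$, and let $\mathcal F_i$ be the polynomials of degree less than $d_0$ for $i\ne\ell$. For some fixed $d_0$, the resulting KSD is feasible for all large $h$.

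*Proposition 3:*

**(a)** Let $U$ be a symmetric finite union of bounded open intervals, and let $\varepsilon>0$. Then $U$ is resolved by

$$
\mathcal F^h=\operatorname{span}\Big\{\cos\lambda\sigma,\ \sin\lambda\sigma:\ \lambda\in U\cap\tfrac{2\pi}{(1+\varepsilon)h}\mathbb Z\Big\}, \tag{13}
$$

which has dimension $(1+\varepsilon)|U|h/2\pi+O(1)$.

**(b)** For $\Omega'>0$, the polynomials of degree less than $\lceil\Omega'h/2\rceil$ resolve $(-\Omega',\Omega')$.

Both families are closed under differentiation, so we may take $\mathcal G_\ell=\mathcal F_\ell$. The other intervals contribute $O(1)$ to $\kappa$. Now choose $(K,Q)$ nearly optimal in (10), cover the compact set $E(K,Q)$ tightly, and let $\varepsilon\downarrow0$. This proves all the upper bounds in Theorems 1 and 2.

## IV. An Example with Explicit Rates

Consider two damped oscillators coupled through delayed velocities,

$$
\ddot p_1+\dot p_1+\omega_1^2p_1=\sqrt2\,\dot p_2(t-h),\qquad
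\ddot p_2+\dot p_2+\omega_2^2p_2=\sqrt2\,\dot p_1(t-h),
$$

with $\omega_1>0$ and $\omega_2\ge\omega_1+4$. Only stability is required, so $D_1=0$ and $z=0$. We show that

$$
\mathcal B=2\sqrt3,\qquad\Omega=\tfrac12\Big(\sqrt3+\sqrt{3+4\omega_1^2}\Big). \tag{14}
$$

Take $x=(p_1,p_2,\dot p_1,\dot p_2)$ and $C=[0\ \ I_2]$. On the imaginary axis, $CH_{11}=gC$ with

$$
g=\begin{bmatrix}0&g_1\\g_2&0\end{bmatrix},\qquad |g_k|^2=\frac2{1+(\omega-\omega_k^2/\omega)^2}.
$$

Let $J_k(a)=\{\omega:(\omega-\omega_k^2/\omega)^2\le a\}$. For $a\ge0$, this set consists of two intervals of length $\sqrt a$ containing $\pm\omega_k$. A frequency with $|g_1g_2|\ge1$ would lie in both $J_1(3)$ and $J_2(3)$, which are disjoint. Hence $|g_1g_2|<1$, and Assumption 1 holds.

Fix $Q\succ0$, and put $Y=CQ^{-1}C^\top$ and $c=Y_{22}/Y_{11}$. Outside the failure set we have $H_{11}Q^{-1}H_{11}^*\prec Q^{-1}$, and so $gYg^*\prec Y$. Comparing diagonal entries shows that the failure set contains the disjoint union

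$$
E_c=\{c|g_1|^2\ge1\}\cup\{|g_2|^2\ge c\}=J_1(a)\cup J_2(b),\qquad a=2c-1,\quad b=\tfrac2c-1.
$$

If $c\notin(\frac12,2)$, then $\max(a,b)\ge3$. Otherwise $a,b>0$ and $a+b+ab=3$, so $(\sqrt a+\sqrt b)^2=3-ab+2\sqrt{ab}\ge3$. In both cases $|E_c|\ge2\sqrt3$.

Also, $E_c$ contains $\omega_2$ if $c\le2$, and it contains $J_1(3)$ if $c>2$. Thus $\max E_c\ge\max J_1(3)$, which is the second value in (14).

Conversely, take $Q=\operatorname{diag}(\varepsilon,\varepsilon,c,1)$. As $\varepsilon\downarrow0$, the scaled norm tends uniformly to $\max(\sqrt c\,|g_1|,|g_2|/\sqrt c)$. Letting $c\downarrow2$ afterwards proves (14).

TABLE I: Asymptotic size of the KSD per unit of delay.

| $\omega_1$ | Best basis, $\mathcal B/2\pi$ | Legendre, $\Omega/2$ | Ratio |
|---|---|---|---|
| 1 | 0.551 | 1.094 | 1.99 |
| 5 | 0.551 | 2.970 | 5.39 |
| 20 | 0.551 | 10.442 | 18.94 |

The ratio tends to infinity with $\omega_1$. For $\omega_1=20$ and $h=10$, Theorem 2 shows that no Legendre condition with fewer than 105 polynomials is feasible.

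## V. Conclusion

For systems with one long delay satisfying Assumption 1, the smallest feasible KSD grows at the rate $\mathcal B/2\pi$, while the smallest Legendre KSD grows at the rate $\Omega/2$. The free choice of basis in [1] can therefore save an unbounded factor. Asymptotically, it is best used by placing sinusoids on the frequencies where constant scaling fails. The rate of $d^\star$ has been determined only within a factor of two, and systems with several long delays remain open.

## Appendix A. Proofs of Propositions 2 and 3

We use the strict Kalman–Yakubovich–Popov lemma in a form that needs no controllability.

*Lemma 1 ([16]):* Let $F_0,F_1$ be real matrices of equal size, with $F_0$ of full row rank, and let $\Theta$ be real symmetric. There is a real symmetric $P$ with $F_0^\top PF_1+F_1^\top PF_0+\Theta\prec0$ if and only if $\vartheta^*\Theta\vartheta<0$ for every complex $\vartheta\ne0$ such that $F_0\vartheta=0$ or $F_1\vartheta=\mathsf j\omega F_0\vartheta$ for some $\omega\in\mathbb R$.

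*Proof of Proposition 2.*

*Step 1: the weights.* Set $Q_i=\beta^{\ell-i}Q$ for $1\le i\le\nu$, with $\beta>1$, and

$$
\Xi_0=\sum_{i=1}^\nu\big(|v_{i-1}|^2_{Q_i}-|v_i|^2_{Q_i}\big)+\gamma^{-1}|z|^2-\gamma|w|^2,\qquad
\mathcal E=\sum_{i=0}^\nu|v_i|^2+|w|^2.
$$

We claim that, for suitable $\beta$ and $\rho>0$, we have $\Xi_0\le-2\rho\mathcal E$ in each of three cases:

- **(I)** $v_0=0$ and $z=\sum_{i<\ell}C_iv_i+D_2w$.
- **(II)** The $v_i$ are given by (9), $(x,z)=H(\mathsf j\omega)(v,w)$, and $\omega\notin U$.
- **(III)** The same relations hold with $\omega\in\overline U$, and $v=\zeta x$ for some $|\zeta|=1$.

In case (I), the sum in $\Xi_0$ equals $-\sum_{i\ge1}|v_i|^2_{Q_i-Q_{i+1}}$, where $Q_{\nu+1}=0$. All these weights are positive definite, and those with $i<\ell$ are at least $(\beta-1)Q$. Since $\|D_2\|<\gamma$, a large $\beta$ makes $\Xi_0$ negative definite.

In cases (II) and (III), the sum equals $|x|_Q^2-|v|_Q^2$. Case (II) follows from $\sup_{\omega\notin U}\|H_{K,Q}(\omega)\|<1$. In case (III) the sum vanishes and $x=(I-\zeta H_{11})^{-1}H_{12}w$. Assumption 1(a),(b) and compactness in $(\omega,\zeta)$ then give the claim.

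Now set $R_i=\rho I/\acute r_i$ and $\mathcal Y=\sum_i\acute r_i^{-1}\int_{\mathcal I_i}|y|^2$. Then

$$
\Xi+\rho|v_\nu|^2=\Xi_0+\rho\sum_{i=0}^\nu|v_i|^2-\rho\mathcal Y. \tag{15}
$$

*Step 2: the frequency condition.* We show that, for all large $h$ and $d_0$, the form (15) is negative on every $\vartheta\neq0$ with $\eta=0$ or $\dot\eta=\mathsf j\omega\eta$.

Suppose not. Take counterexamples with $h,d_0\to\infty$, normalized by $\mathcal E+\mathcal Y=1$. Call their frequencies $\omega_h$, with $\omega_h=\infty$ when $\eta=0$. Translate the short intervals to fixed positions. Along a subsequence, $v_i,w,\mathcal Y$ converge, $y$ converges weakly on each short interval, and $\omega_h\to\omega\in\mathbb R\cup\{\infty\}$. Since the kernels vanish on $\mathcal I_\ell$, both $z$ and the first block of $\dot\eta$ converge.

If $\omega=\infty$, divide $\dot\eta=\mathsf j\omega_h\eta$ by $\omega_h$, or use $\eta=0$. We get $v_0\to0$, and $\int_{\mathcal I_i}fy\to0$ for every polynomial $f$ and $i\ne\ell$. The weak limits of $y$ vanish, so the limit is in case (I).

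If $\omega$ is finite, then for $i\ne\ell$ the limit satisfies

$$
\int_{\mathcal I_i}(f'+\mathsf j\omega f)y=f(-r_{i-1})v_{i-1}-f(-r_i)v_i
$$

for all polynomials $f$, and hence for all $f\in\mathcal C^1$. Thus $y'=\mathsf j\omega y$ on $\mathcal I_i$, with end values $v_i$ and $v_{i-1}$. This gives (9), and the first block gives $(x,z)=H(\mathsf j\omega)(v,w)$. If $\omega\notin U$, the limit is in case (II).

If $\omega\in U$, take $f_h$ from (12). Since $\int_{\mathcal I_\ell}|y|^2\le h$, both

$$
|f_h(h)v_{\ell-1}-f_h(0)v_\ell|\qquad\text{and}\qquad|e^{\mathsf j\omega_hh}f_h(h)-f_h(0)|
$$

are at most $\sqrt h\|f_h'+\mathsf j\omega_hf_h\|$, which tends to zero. Along a subsequence, $f_h(h)\to\zeta$ with $|\zeta|=1$. The limit then has $v=\zeta x$ and is in case (III).

In every case, the limit of (15) is at most $-\rho(\mathcal E+\mathcal Y)=-\rho$. This is a contradiction.

*Step 3: the matrix $P$.* Apply Lemma 1 with $F_0\vartheta=\eta$ and $F_1\vartheta=\dot\eta$ on the finite-dimensional space in (6). It gives $P$ with $2\operatorname{Re}\eta^*P\dot\eta+\Xi+\rho|v_\nu|^2<0$. This implies (6), and it again extends to all $y\in\mathscr L^2$.

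For (5), we use the standard integration argument (compare [7, Lemma 4]). Let

$$
W=\eta^*P\eta+\sum_i\int_{\mathcal I_i}|y(\tau)|^2_{Q_i+(\tau+r_i)R_i}\,d\tau .
$$

Consider the solution of (1) with $w=0$, $x(0)=v_0$ and history $y$. Along it, $\dot W\le-\rho|x(t-r)|^2$ almost everywhere, and $W\to0$ by Remark 1. The initial value therefore satisfies

$$
W\ge\rho\|y\|^2+\rho\int_0^\infty|x(t)|^2dt.
$$

The $R_i$ terms of $W$ are at most $\rho\|y\|^2$, strictly so if $y\ne0$. The last integral is positive if $v_0\ne0$. Subtracting the $R_i$ terms proves (5). ■

*Proof of Proposition 3.* (a) Choose $b\in\mathcal C_c^\infty(-\varepsilon/2,1+\varepsilon/2)$ equal to one on $[0,1]$. Expand $b(\sigma/h)e^{-\mathsf j\omega_h\sigma}$ in a Fourier series $\sum c_\lambda e^{-\mathsf j\lambda\sigma}$ of period $(1+\varepsilon)h$. Integration by parts gives $|c_\lambda|\le C(h|\lambda-\omega_h|)^{-4}$.

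Let $f_h$ be the part of the series with $\lambda\in U$. The omitted frequencies stay a fixed distance from $\omega_h$, and their spacing is of order $1/h$. Hence $f_h(0)-1$ and $f_h'+\mathsf j\omega_hf_h$ are $O(h^{-3})$, uniformly on $[0,h]$. This proves (12).

(b) Let $d_\ell=\lceil\Omega'h/2\rceil$, $\sigma=h(1+s)/2$ and $\xi=\omega_hh/2$. For some $\delta>0$, eventually $|\xi|\le(1-\delta)d_\ell$. By Cauchy's estimate on the Bernstein ellipse with parameter $e^a$, the $k$th Chebyshev coefficient of $e^{-\mathsf j\xi(1+s)}$ has modulus at most $2e^{|\xi|\sinh a-ka}$.

Fix $a>0$ with $(1-\delta)\sinh a<a$. On $[-1,1]$, the $k$th Chebyshev polynomial is bounded by $1$ and its derivative by $k^2$. Truncation at degree $d_\ell-1$ therefore has a $\mathcal C^1$ error that is exponentially small in $h$. This proves (12). ■

## Appendix B. Proof of Theorem 1

On $\mathscr L^2[0,h]$, let $e_\omega(\sigma)=e^{\mathsf j\omega\sigma}$ and

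$$
(X_\omega\psi)(\sigma)=e^{-\mathsf j\omega h}\int_0^\sigma e^{\mathsf j\omega(\sigma-s)}\psi(s)\,ds,\qquad
(V_\omega\psi)(\sigma)=\int_\sigma^he^{\mathsf j\omega(\sigma-s)}\psi(s)\,ds.
$$

For a finite-rank orthogonal projection $\Pi$, define a scalar $\theta_h(\omega)$ and a Hermitian $2\times2$ matrix $N_h(\omega)$ by

$$
\theta_h(\omega)=\frac{\|\Pi e_\omega\|^2}h,\qquad
\begin{bmatrix}a\\b\end{bmatrix}^*N_h(\omega)\begin{bmatrix}a\\b\end{bmatrix}=\frac{\|\Pi(aX_\omega+bV_\omega)(I-\Pi)\|_{\rm HS}^2}{h^2}.
$$

Then $0\le\theta_h\le1$ and $0\preceq N_h\preceq\frac12I$. Plancherel's theorem gives

$$
\int_{\mathbb R}\theta_h=\frac{2\pi}h\operatorname{rank}\Pi. \tag{16}
$$

The following lemma is the key step. It assumes nothing about the projections except their rank.

*Lemma 2:* Let $h\to\infty$ with $\operatorname{rank}\Pi=O(h)$, and suppose that $\theta_h\to\theta$ and $N_h\to N$ weak-$*$ in $\mathscr L^\infty(\mathbb R)$. Then, almost everywhere,

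$$
N_{11}+N_{22}+2|N_{12}|\le\theta(1-\theta).
$$

*Proof:* Fix $|\zeta|=1$, and let $\omega_k$, $k\in\mathbb Z$, be the real solutions of $e^{\mathsf j\omega_kh}=\zeta$. The functions $h^{-1/2}e_{\omega_k}$ form an orthonormal basis. Let $(p_{kl})$ be the matrix of $\Pi$ in this basis. A change of variable gives

$$
V_\omega e_{\omega_k}(\sigma)=e_{\omega_k}(\sigma)\int_0^{h-\sigma}e^{\mathsf j(\omega_k-\omega)s}ds,\qquad
\zeta X_\omega e_{\omega_k}(\sigma)=e_{\omega_k}(\sigma)\int_{h-\sigma}^he^{\mathsf j(\omega_k-\omega)s}ds.
$$

So $\Lambda=\zeta X_\omega+V_\omega$ is diagonal, with eigenvalues $\lambda_k(\omega)=\int_0^he^{\mathsf j(\omega_k-\omega)s}ds$.

Write $N_h[\zeta]$ for the form $N_h$ evaluated at $(\zeta,1)$. The coordinates of $e_\omega$ are $h^{-1/2}\overline{\lambda_k}$, and $\|\Pi\Lambda(I-\Pi)\|_{\rm HS}^2=\|\Pi\Lambda\|_{\rm HS}^2-\|\Pi\Lambda\Pi\|_{\rm HS}^2$. Therefore

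$$
h^2\theta_h=\sum_{k,l}p_{kl}\lambda_k\overline{\lambda_l},\qquad
h^2N_h[\zeta]=\sum_kp_{kk}|\lambda_k|^2-\sum_{k,l}|p_{kl}|^2\lambda_k\overline{\lambda_l}. \tag{17}
$$

Since $\sum|\lambda_k|^2=h^2$, these series converge absolutely, with bounds independent of $\omega$.

We next make a Toeplitz-to-circulant comparison of the usual kind [18]. Let $\chi\ge0$ be Lipschitz with compact support, and define $\Delta_{kl}$ by

$$
\frac1{2\pi h}\int\chi\,\lambda_k\overline{\lambda_l}\,d\omega=\chi(\omega_k)\delta_{kl}+\Delta_{kl}.
$$

The functions $\lambda_k/\sqrt{2\pi h}$ are orthonormal in $\mathscr L^2(\mathbb R)$, and $|\lambda_k|\le2/|\omega-\omega_k|$. By Bessel's inequality,

$$
\sum_l|\Delta_{kl}|^2\le\frac2{\pi h}\int\frac{|\chi(\omega)-\chi(\omega_k)|^2}{(\omega-\omega_k)^2}\,d\omega\le\frac{C_\chi}{h(1+\omega_k^2)}.
$$

The $\omega_k$ have spacing $2\pi/h$, so $\sum_{k,l}|\Delta_{kl}|^2=O(1)$. Also $\sum|p_{kl}|^4\le\sum|p_{kl}|^2=\operatorname{rank}\Pi=O(h)$. Integrating (17) against $\chi$ and using Cauchy–Schwarz yields

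$$
\int\chi\,\theta_h=\frac{2\pi}h\sum_k\chi(\omega_k)\,p_{kk}+O(h^{-1/2}),
$$

$$
\int\chi\,N_h[\zeta]=\frac{2\pi}h\sum_k\chi(\omega_k)\,(p_{kk}-p_{kk}^2)+O(h^{-1/2}).
$$

For all real $a$ and $p$, we have $p-p^2\le a^2+(1-2a)p$. Since $\frac{2\pi}h\sum\chi(\omega_k)\to\int\chi$, passing to the limit gives

$$
\int\chi\,N[\zeta]\le\int\chi\,\big(a^2+(1-2a)\theta\big).
$$

As $\chi$ is arbitrary, $N[\zeta]\le a^2+(1-2a)\theta$ almost everywhere. One null set serves for a countable dense set of pairs $(a,\zeta)$, and hence for all pairs. Take $a=\theta(\omega)$ and maximize over $\zeta$. ■

The next lemma handles scalings that degenerate as $h\to\infty$.

*Lemma 3:* Let $K_k\in\mathcal K$, $Q^{(k)}\succ0$, $H^{(k)}=H_{K_k,Q^{(k)}}$ and $M_k=\max\{1,\sup_\omega\|H^{(k)}(\omega)\|\}$.

**(a)** Along a subsequence, $1/M_k\to\mu$ and $H^{(k)}/M_k\to L$ uniformly on $\mathbb R$. The limit $L$ is real-analytic, and $L\not\equiv0$ if $\mu=0$.

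**(b)** If $H^{(k)}\to\overline H$ uniformly, then $|\{\omega:\|\overline H(\omega)\|>1\}|\ge\mathcal B$.

*Proof:* (a) Put $H^\infty=0\oplus D_2/\gamma$ and $\delta_K(\omega)=\det(\mathsf j\omega I-A_{\rm n}(\mathsf j\omega))/(1+\mathsf j\omega)^n$. The function $\delta_K(\omega)$ is continuous and nonzero on the compact set $\mathcal K\times(\mathbb R\cup\{\infty\})$.

By Cramer's rule, the entries of $\delta_K\cdot(H-0\oplus D_2)$ are polynomials in $K$ whose coefficients are real-analytic in $\omega$. Scaling by $Q$ only forms linear combinations of these entries. Hence, as $K$ and $Q$ vary, the entries of $\delta_K\cdot(H_{K,Q}-H^\infty)$ span a finite-dimensional space of analytic functions vanishing at infinity.

Bounded sequences in this space have uniformly convergent subsequences, and we may assume that $K_k$ converges. This gives $L$. If $\mu=0$, then $\sup\|L\|=1$.

(b) By (a), $\overline H$ is analytic. It tends to $H^\infty$ at infinity, and $\|H^\infty\|<1$. So $\det(I-\overline H^*\overline H)$ has finitely many real zeros, and $\{\|\overline H\|=1\}$ is finite. For small $\varepsilon>0$, the set $\{\|\overline H\|\ge1-\varepsilon\}$ is compact and contains $E(K_k,Q^{(k)})$ for large $k$. Its measure is thus at least $\mathcal B$. Let $\varepsilon\downarrow0$. ■

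*Proof of Theorem 1.* The upper bounds were obtained in Section III-A. For the lower bounds, take feasible KSDs with $h\to\infty$. Let $\Pi$ project onto the complex span of $\mathcal F_\ell+\mathcal F_\ell'$, so that $\operatorname{rank}\Pi\le\min(\kappa,2d)$. It suffices to show that $\operatorname{rank}\Pi/h\to\alpha<\infty$ implies $2\pi\alpha\ge\mathcal B$.

*Step 1: an inequality at each frequency.* Let $(x,z)=H(\mathsf j\omega)(v,w)$. For $\psi\in\ker\Pi$, put

$$
c=\int_0^he^{-\mathsf j\omega s}\psi(s)\,ds,\qquad\tilde y=x\,X_\omega\psi+v\,V_\omega\psi.
$$

Then $\tilde y(h)=cx$, $\tilde y(0)=cv$ and $\tilde y'-\mathsf j\omega\tilde y=(e^{-\mathsf j\omega h}x-v)\psi$. Since $\psi\perp\mathcal F_\ell$, integration by parts shows that $\tilde y$ satisfies (7) with data $(cx,cv)$. So does $\Pi\tilde y$, because $f'+\mathsf j\omega f$ and its conjugate lie in the range of $\Pi$.

By Proposition 1, $|c|^2$ times the left side of (8) is at most $\int|\Pi\tilde y|^2_{R_\ell}$. Sum this over an orthonormal basis of $\ker\Pi$. Since $\sum|c|^2=h(1-\theta_h)$, we obtain

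$$
(1-\theta_h)\Big(|x|^2_{Q_\ell+hR_\ell}-|v|^2_{Q_\ell}+\gamma^{-1}|z|^2-\gamma|w|^2\Big)\le\begin{bmatrix}x\\v\end{bmatrix}^*(N_h\otimes hR_\ell)\begin{bmatrix}x\\v\end{bmatrix}. \tag{18}
$$

*Step 2: passage to the limit.* Put $S=Q_\ell+\frac h2R_\ell$ and $Z=S^{-1/2}hR_\ell S^{-1/2}$, and let

$$
Z_t=I+(t-\tfrac12)Z=S^{-1/2}(Q_\ell+thR_\ell)S^{-1/2}.
$$

We have $0\preceq Z\preceq2I$. Pass to a subsequence along which $Z$ converges, $\theta_h\to\theta$ and $N_h\to N$ weak-$*$, and $H_{K,S}$ has limits $(\mu,L)$ as in Lemma 3(a). Denote the limits of $Z,Z_t$ by $\overline Z,\overline Z_t$. Then $\overline Z_t\succ0$ for $t>0$. By (16), $\int\theta\le2\pi\alpha$.

Fix $a=(a_1,a_2)\in\mathbb C^n\times\mathbb C^q$. In (18), take $(S^{1/2}v,\gamma^{1/2}w)=a/M$, where $M$ is the normalizing constant of Lemma 3. All factors other than $\theta_h$ and $N_h$ converge uniformly in $\omega$. With $(b_1,b_2)=L(\omega)a$, we get, almost everywhere,

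$$
(1-\theta)\Big(|b_1|^2_{\overline Z_1}+|b_2|^2-\mu^2|a_1|^2_{\overline Z_0}-\mu^2|a_2|^2\Big)\le\begin{bmatrix}b_1\\\mu a_1\end{bmatrix}^*(N\otimes\overline Z)\begin{bmatrix}b_1\\\mu a_1\end{bmatrix}.
$$

By density, one null set serves for all $a$.

Where $\theta<1$, put $t_i=(N_{ii}+|N_{12}|)/(1-\theta)$ for $i=1,2$. Then $N\preceq(1-\theta)\operatorname{diag}(t_1,t_2)$, and Lemma 2 gives $t_1+t_2\le\theta$. Consequently,

$$
|b_1|^2_{\overline Z_{1-t_1}}+|b_2|^2\le\mu^2\Big(|a_1|^2_{\overline Z_{t_2}}+|a_2|^2\Big). \tag{19}
$$

The set $\{\theta<1\}$ has positive measure, because $\theta$ is integrable. If $\mu=0$, then (19) makes the analytic function $L$ vanish almost everywhere on this set, and hence identically. This contradicts Lemma 3(a). So $\mu>0$, and $H_{K,S}\to L/\mu$ uniformly.

*Step 3: averaging over the delay interval.* For $0<t<1$, let

$$
E_t=\Big\{\omega:\big\|(\overline Z_t^{1/2}\oplus I)\,L(\omega)\,(\overline Z_t^{-1/2}\oplus I)\big\|>\mu\Big\}.
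$$

The matrix $H_{K,Q_\ell+thR_\ell}$ is the conjugate of $(Z_t^{1/2}\oplus I)H_{K,S}(Z_t^{-1/2}\oplus I)$ by $O\oplus I$, where $O=(Q_\ell+thR_\ell)^{1/2}S^{-1/2}Z_t^{-1/2}$ is orthogonal. For each fixed $t$, Lemma 3(b) applies along a subsequence on which $O$ converges. It gives $|E_t|\ge\mathcal B$.

On the other hand, $\overline Z_t$ is nondecreasing in $t$. By (19), $\omega\notin E_t$ whenever $t_2(\omega)\le t\le1-t_1(\omega)$. For almost every $\omega$, the set $\{t\in(0,1):\omega\in E_t\}$ therefore has measure at most $\theta(\omega)$. This is also true where $\theta=1$. Fubini's theorem now gives

$$
\mathcal B\le\int_0^1|E_t|\,dt\le\int_{\mathbb R}\theta\le2\pi\alpha .
$$

*Step 4: when $\mathcal B$ vanishes.* Suppose that $\inf_{K,Q}\sup_\omega\|H_{K,Q}\|\le1$. By Lemma 3(a), a minimizing sequence has a subsequence converging uniformly to a limit of norm at most one. Lemma 3(b) gives $\mathcal B=0$.

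Conversely, apply Lemma 3(a) to a sequence whose failure sets have measure tending to zero. By Fatou's lemma, the open set $\{\|L\|>\mu\}$ is null, hence empty. Thus $\mu>0$, and the uniform limit $L/\mu$ has norm at most one. ■

## Appendix C. Proof of Theorem 2

The identity in the next proof is of the same kind as Lommel's sums for Bessel functions.

*Lemma 4:* Let $d\ge1$ be an integer, $\xi\in\mathbb R$ with $|\xi|\ge d$, $x,v\in\mathbb C^n$, and $R\succeq0$. There is a $\mathbb C^n$-valued polynomial $y$ such that

$$
\int_{-1}^1(f'+\mathsf j\xi f)\,y=f(1)x-f(-1)v
$$

for all polynomials $f$ of degree less than $d$, and $\int_{-1}^1|y|_R^2\le|x|_R^2+|v|_R^2$.

*Proof:* The map $f\mapsto f'+\mathsf j\xi f$ is a degree-preserving bijection of the complex polynomials. Define a linear map $\Gamma$ by $\Gamma(f'+\mathsf j\xi f)=f(1)x-f(-1)v$. Let $p_k$ be the Legendre polynomials with $p_k(1)=1$, and put

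$$
a_k=\Gamma(p_k),\qquad y=\sum_{k<d}(k+\tfrac12)\,a_kp_k.
$$

Then $\int p_ky=a_k$ for $k<d$, which gives the required equations. Also $\int|y|_R^2=\sum_{k<d}(k+\frac12)|a_k|_R^2$.

The choices $f=1$ and $f(s)=s$ give $\mathsf j\xi a_0=x-v$ and $a_0+\mathsf j\xi a_1=x+v$. Define $a_{-1}$ by $\mathsf j\xi a_{-1}=x+v$. For $k\ge1$, the polynomial $p_{k+1}-p_{k-1}$ vanishes at $\pm1$ and has derivative $(2k+1)p_k$. Hence, for all $k\ge0$,

$$
\mathsf j\xi a_{k+1}+(k+1)a_k=\mathsf j\xi a_{k-1}-ka_k. \tag{20}
$$

Set

$$
T_k=\xi^2\big(|a_k|_R^2+|a_{k-1}|_R^2\big)+2k\xi\operatorname{Re}\big(\mathsf j\,a_{k-1}^*Ra_k\big).
$$

Applying $|\cdot|_R^2$ to both sides of (20) yields $T_k-T_{k+1}=(2k+1)|a_k|_R^2$. Therefore $2\int|y|_R^2=T_0-T_d$. Finally, $T_0=2|x|_R^2+2|v|_R^2$, and $T_d\ge0$ because $|\xi|\ge d$. ■

*Proof of Theorem 2.* Let $|\omega|\ge2d_\ell/h$, $(v,w)\ne0$ and $(x,z)=H(\mathsf j\omega)(v,w)$. Apply Lemma 4 with $d=d_\ell$, $\xi=\omega h/2$ and $R=R_\ell$, and rescale $[-1,1]$ to $[0,h]$. This gives a solution of (7) with

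$$
\int_0^h|y_\ell|^2_{R_\ell}\le\frac h2\big(|x|^2_{R_\ell}+|v|^2_{R_\ell}\big).
$$

Then (8) implies $|x|_S^2+\gamma^{-1}|z|^2<|v|_S^2+\gamma|w|^2$, which is (11). Since $E(K,S)$ is compact, $\Omega\le\max E(K,S)<2d_\ell/h$. The matching upper bound was proved in Section III-A, and the final inequality is $\mathcal B\le2\Omega$. ■

## References

[1] Q. Feng, W. X. Zheng, X. Wang and F. Xiao, "Robust control of general linear delay systems under dissipativity: Part I – A KSD-based framework," arXiv:2504.00165, 2025.

[2] Q. Feng, W. X. Zheng, F. Xiao and X. Wang, "Dissipative control of general linear time-delay systems: Applications of the Kronecker-Seuret decomposition," arXiv:2202.10397.

[3] A. Seuret and F. Gouaisbaut, "Hierarchy of LMI conditions for the stability analysis of time-delay systems," *Systems Control Lett.*, vol. 81, 2015.

[4] Q. Feng and S. K. Nguang, "Stabilization of uncertain linear distributed delay systems with dissipativity constraints," *Systems Control Lett.*, vol. 96, 2016.

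[5] I. El Haskouki and H. Gernandt, "Dissipativity properties of a class of nonlinear time-delay systems via Bessel-Legendre inequalities," arXiv:2607.03808, 2026.

[6] M. M. Peet and P.-A. Bliman, "On the conservatism of the sum-of-squares method for analysis of time-delayed systems," *Automatica*, vol. 47, 2011.

[7] M. Bajodek, A. Seuret and F. Gouaisbaut, "On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation," arXiv:2207.08423, 2022.

[8] J. Zhang, C. R. Knospe and P. Tsiotras, "Stability of time-delay systems: Equivalence between Lyapunov and scaled small-gain conditions," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[9] M. Bajodek, F. Gouaisbaut and A. Seuret, "Frequency delay-dependent stability criterion for time-delay systems thanks to Fourier-Legendre remainders," *Int. J. Robust Nonlinear Control*, vol. 31, 2021.

[10] J. Humpherys, "Riccati stability without auxiliary matrices," arXiv:2609.06275, 2026.

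[11] J. Chen and H. A. Latchman, "Frequency sweeping tests for stability independent of delay," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[12] P.-A. Bliman, "Lyapunov equation for the stability of linear delay systems of retarded and neutral type," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[13] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.*, vol. 117, 1967.

[14] D. Gottlieb and S. A. Orszag, *Numerical Analysis of Spectral Methods*. SIAM, 1977.

[15] B. Adcock and D. Huybrechs, "On the resolution power of Fourier extensions for oscillatory functions," *J. Comput. Appl. Math.*, vol. 260, 2014.

[16] T. Iwasaki and S. Hara, "Generalized KYP lemma: Unified frequency domain inequalities with design applications," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[17] E. Vesentini, "On the subharmonicity of the spectral radius," *Boll. Un. Mat. Ital.*, ser. 4, vol. 1, 1968.

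[18] R. M. Gray, "Toeplitz and circulant matrices: A review," *Found. Trends Commun. Inf. Theory*, vol. 2, 2006.
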